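\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\sH}{\mathsf H}
\newcommand{\sJ}{\mathsf J}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Interactive Common Randomness Generation from Regular Continuous Sources: Sharp High-Rate Capacity and the Value of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study common randomness (CR) generation by two terminals that observe i.i.d.\ samples of a continuous source $(X,Y)$ and take turns using a memoryless channel of capacity $R$. The CR capacity is at most $R+I(X;Y)$, and we ask how large the deficit is. Call a source regular if it has a smooth positive density $p$ on a product of two convex bodies in $\RR^d$ and $\log p$ satisfies the twist and nondegeneracy conditions of optimal transport. For every regular source, the deficit as $R\to\infty$ is $(1+o(1))\frac d2\varrho^2e^{-2R/d}$, with the same explicit constant $\varrho$ for every number of rounds from two to infinity. One-way communication needs strictly more rate to reach the same deficit. The extra rate converges to the mean relative entropy of the score $\nabla_x\log p(Y|x)$ from the Gaussian law with the same covariance.

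For scalar sources with $\partial_x\partial_y\log p>0$, under integrability conditions, we also prove a closed-form converse for all rates and all numbers of rounds. It is exact above an explicit rate for a family of Gaussian mixtures. Finally, we show that without regularity every additional round can help: for the density proportional to $e^{-|x-y|}$ on a pair of separated unit squares, the $k$-round deficit is $\exp(-\frac{2k}{k+1}R+o(R))$.
\end{abstract}

\section{Introduction}

In common randomness (CR) generation, two terminals with correlated observations communicate in order to agree on a random variable of large entropy. The CR obtained in this way increases the rate of identification codes \cite{AD,AC}, and it is the raw material of secret key agreement \cite{Maurer}.

Ahlswede and Csisz\'ar \cite{AC} determined the one-way CR capacity of finite sources. Gaussian sources were treated in \cite{Gauss}, and in \cite{WO} for secret keys. Countable alphabets were treated in \cite{Count}. Motivated by continuous models, Labidi, Ezzine, Wiese, Deppe and Boche \cite{Polish} considered sources on Polish alphabets with finite mutual information, assisted by a one-way noisy channel. They bounded the capacity from both sides by an optimization over Polish-valued auxiliary variables. Their work raises two questions. What is the value of this infinite-dimensional optimization for a non-Gaussian source on $\RR^d$? And what is lost by communicating in one direction only?

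The second question has mostly been studied for finite alphabets, where the capacity with $k$ rounds is an optimization over $k$ auxiliary variables \cite{AC,LCV,STW}. Tyagi \cite{Tyagi} characterized the least rate at which all of $I(X;Y)$ can be extracted, and found a source for which interaction lowers it. Liu, Cuff and Verd\'u \cite{LCV} showed that interaction does not help binary symmetric or Gaussian sources in the limit of low rate. Golowich and Sudan \cite{GS} constructed, for each $k$, a pointer chasing source that separates $k$ rounds from $k+2$ rounds. In function computation, infinitely many rounds can be necessary \cite{MI,BGPW}. We know of no earlier work that determines the gain from interaction for a general class of continuous sources.

Our main contribution answers both questions at high rate for \emph{regular} sources in every dimension. These have a smooth positive density on a product of convex bodies and satisfy the twist and nondegeneracy conditions of Definition~\ref{def:reg}. With a channel of capacity $R$, we determine the deficit of the CR capacity from $R+I(X;Y)$ up to a factor $1+o(1)$, for every number of rounds. This is a counterpart of the high-resolution formulas of quantization theory \cite{Zador,LZ94}. Two rounds are asymptotically optimal, one round never is, and the rate saved by the second round is the non-Gaussianity of the score.

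Two further theorems complement this result. For scalar sources with a positive mixed derivative of the log-density, we give a converse that holds at every rate. For one explicit source that is smooth but not regular, we find the exact decay exponent for every number of rounds, and each round improves it.

The main difficulty is the interactive converse. After many rounds, the posterior law can be concentrated at a different scale in each direction, and it need not be concentrated near one point. We prove an asymptotically sharp entropy inequality that covers all such posteriors. Its proof uses a Knothe map \cite{Knothe} in which the order of the coordinates is chosen by pivoting, followed by a compactness argument.

Several ingredients come from earlier work. Our use of transport from Gaussian variables follows Rioul's proof of the entropy power inequality \cite{Rioul}. The one-way formula is obtained by a high-resolution argument of the kind developed by Linder and Zamir \cite{LZ99}. Mixed Hessians were first used to bound communication by Abelson \cite{Abelson}, and their geometry in optimal transport is studied in \cite{MTW,KM}.

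\textit{Paper Outline:} Section~\ref{sec:pre} collects definitions and known facts. Section~\ref{sec:model} gives the model and the three theorems. Section~\ref{sec:red} reduces the problem to a single source sample. Sections~\ref{sec:main}--\ref{sec:lap} contain the proofs of the theorems, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural, $h$ is differential entropy, and $\Var$ of a random vector is the trace of its covariance matrix. Every source has a density $p$ on a product $\cX\times\cY\subseteq\RR^d\times\RR^d$ and satisfies $I(X;Y)<\infty$. We put $c=\log p$. We write $c_x,c_y$ for its gradients and $c_{xy}=(\partial_{x_i}\partial_{y_j}c)_{i,j}$ for its mixed Hessian. A function of the form $f(x)+g(y)$ is called \emph{additive}. The letter $C$ denotes constants that may change from line to line.

\subsection{Smooth and Regular Sources}

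\begin{definition}\label{def:reg}
A source is \emph{smooth} if $\cX$ and $\cY$ are compact convex sets with nonempty interior and $c$ extends to a $C^\infty$ function on a neighborhood of $\cX\times\cY$. It is \emph{regular} if, in addition,
\begin{enumerate}
\item (nondegeneracy) $\det c_{xy}\ne0$ on $\cX\times\cY$;
\item (twist) $c_x(x,\cdot)$ is injective on $\cY$ for every $x\in\cX$, and $c_y(\cdot,y)$ is injective on $\cX$ for every $y\in\cY$.
\end{enumerate}
\end{definition}

These are standard conditions on a cost function in optimal transport \cite{MTW}. For $d=1$ they just say that $c_{xy}\neq0$. In any dimension they hold for $p=f(x)g(y)e^{-V(y-x)}$ with smooth positive $f,g$ and smooth $V$ satisfying $\nabla^2V\succ0$. This includes a smooth input density observed in such log-concave additive noise, conditioned on $\cX\times\cY$.

\subsection{Protocols and Their Posteriors}

A \emph{$k$-message protocol} is a sequence $\Pi=(U_1,\dots,U_k)$ of Polish-valued random variables such that $U_j-(X,U^{j-1})-Y$ is a Markov chain for odd $j$ and $U_j-(Y,U^{j-1})-X$ is one for even $j$. Its information cost is
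\[
\IC(\Pi)=I(\Pi;X|Y)+I(\Pi;Y|X).
\]
We only consider protocols of finite cost. The chain rule gives the standard relations \cite{STW}
\begin{equation}\label{eq:ext}
I(\Pi;X,Y)=\IC(\Pi)+I(X;Y)-I(X;Y|\Pi),\qquad I(X;Y|\Pi)\le I(X;Y).
\end{equation}
Each message multiplies the conditional density of $(X,Y)$ by a function of the sender's variable. So the posterior given $\Pi$ is almost surely a \emph{tilt} of $p$, that is, a probability density $q=f(x)g(y)p(x,y)$. We write $I(q)$ for its mutual information.

Let $q$ be a tilt of a smooth source, with marginals $\mu,\nu$. Then $q=e^{\xi}\mu\nu$, where
\[
\xi(x,y)=c(x,y)-\log\!\int g(y')e^{c(x,y')}dy'-\log\!\int f(x')e^{c(x',y)}dx' .
\]
Thus $c-\xi$ is additive and $|\xi|\le4\|c\|_\infty$. Moreover, $\xi$ is Lipschitz with a constant independent of $q$. With $\Theta(t)=te^t-e^t+1=t^2/2+O(t^3)$, we have
\begin{equation}\label{eq:xi}
I(q)=\E_{\mu\times\nu}\Theta(\xi),\qquad \E_{\mu\times\nu}\,\xi^2\le C\,I(q).
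\end{equation}
If $c$ is within $\epsilon$ of an additive function on $\{f>0\}\times\{g>0\}$, then $|\xi|\le4\epsilon$ there, and so $I(q)=O(\epsilon^2)$.

\subsection{Two Known Results}

\begin{theorem}[\cite{AC,LCV}, {\cite[Theorem III.2]{STW}}]\label{thm:finite}
Let $\Pi$ be a finite-valued $k$-message protocol for a finite source, and let $\gamma>0$. From $n$ source samples and private randomness, the terminals can generate CR of entropy rate at least $I(\Pi;X,Y)-\gamma$, with an alphabet of exponential size and vanishing error probability. They use $k$ alternating noiseless messages of fixed lengths and of total rate at most $\IC(\Pi)+\gamma$.
\end{theorem}

\begin{theorem}[\cite{BL,BobL}]\label{thm:lc}
Let $\pi\propto e^{-V}$ be a density on a convex set, with $\nabla^2V\succeq\alpha\,\Id$ and $\alpha>0$. Then its covariance matrix is at most $\alpha^{-1}\Id$. Moreover, $D(\pi'\|\pi)\le\frac1{2\alpha}\E_{\pi'}|\nabla\log(\pi'/\pi)|^2$ for every smooth positive density $\pi'$ on that set.
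\end{theorem}

\section{System Model, Definitions and Main Results}\label{sec:model}

\subsection{System Model and Definitions}

Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d.\ with density $p$. They share $n$ uses of a memoryless channel $W$ with Polish alphabets, which can be operated in either direction. Its capacity is denoted by $R=C(W)\in(0,\infty)$. A $k$-round CR-generation scheme consists of:
\begin{itemize}
\item a division of the $n$ channel uses into at most $k$ consecutive rounds, with $A$ sending in the odd rounds and $B$ in the even rounds;
\item measurable encoders that compute each channel input $T_i$ from the sender's source block and the channel outputs it has received;
\item measurable maps by which $A$ and $B$ compute variables $K$ and $L$, respectively, with values in a finite set $\mathcal K$, from their source blocks and received outputs.
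\end{itemize}
For $k=\infty$ the number of rounds is unrestricted. The case $k=1$ is the model of \cite{Polish}.

\begin{definition}
A rate $H$ is achievable with $k$ rounds if there is a constant $\kappa$ such that, for all $\epsilon,\gamma>0$ and all large $n$, some $k$-round scheme satisfies
\[
\Pr\{K\ne L\}\le\epsilon,\qquad |\mathcal K|\le e^{\kappa n},\qquad H(K)>n(H-\gamma).
\]
The CR capacity $C_k(W)$ is the supremum of these rates. The \emph{deficit} is
\[
\Delta_k(W)=R+I(X;Y)-C_k(W).
\]
\end{definition}

All limits as $R\to\infty$ below are uniform over the channels of capacity $R$.

\subsection{Main Results}

Define
\begin{equation}\label{eq:rho}
\varrho=\varrho(p)=\frac1{2\pi e}\exp\Big\{\frac1d\Big(h(X,Y)-I(X;Y)+\E\log|\det c_{xy}(X,Y)|\Big)\Big\}.
\end{equation}
This number does not change when $X$ and $Y$ are separately reparametrized. For a scalar Gaussian pair it is the absolute correlation coefficient.

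Let $S=\nabla_x\log p(Y|X)$ be the score. Given $X=x$, it has mean zero, and its covariance is the Fisher information matrix $\sJ(x)$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\E\,D\big(P_{S|X}\,\big\|\,\mathcal N(0,\sJ(X))\big).
\end{equation}

\begin{theorem}\label{thm:main}
For every regular source on $\RR^d\times\RR^d$, we have $0<\Gamma<\infty$ and, as $R\to\infty$,
\begin{align}
\Delta_k(W)&=(1+o(1))\,\frac d2\,\varrho^2\,e^{-2R/d}\qquad\text{for all }2\le k\le\infty,\label{eq:two}\\
\Delta_1(W)&=(1+o(1))\,\frac d2\,\varrho^2\,e^{-2(R-\Gamma)/d}.\label{eq:one}
\end{align}
\end{theorem}

\begin{remark}
As the target deficit tends to zero, the second round saves $\Gamma+o(1)$ nats per source sample, and all further rounds together save $o(1)$.
\end{remark}

\begin{theorem}\label{thm:scalar}
Let $p$ be positive and $C^\infty$ on a product of open intervals, which may be unbounded. Assume that $c_{xy}>0$, that $I(X;Y)<\infty$, and that $c$ and $\log c_{xy}$ are integrable under $p$. Then $\varrho^2\le1-e^{-2I(X;Y)}$, and for every channel and every $1\le k\le\infty$,
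\begin{equation}\label{eq:all}
C_k(W)\le R+I(X;Y)+\tfrac12\log\big(1-\varrho^2e^{-2R}\big).
\end{equation}
Suppose further that $p$ is a Gaussian density of correlation $\rho\in(0,1)$ multiplied by finite sums $f(x)=\sum_ia_ie^{s_ix}$ and $g(y)=\sum_jb_je^{t_jy}$, with $a_i,b_j>0$. Then equality holds in \eqref{eq:all} whenever $k\ge2$ and $R\ge\log(\varrho/\rho)$.
\end{theorem}

\begin{theorem}\label{thm:lap}
Let $\cX=[0,1]^2$, $\cY=[2,3]\times[0,1]$ and $p(x,y)\propto e^{-|x-y|}$, with the Euclidean norm. For every fixed finite $k\ge1$, as $R\to\infty$,
\[
\Delta_k(W)=\exp\Big(-\frac{2k}{k+1}R+o(R)\Big).
\]
Moreover, $\Delta_\infty(W)=\exp(-2R+o(R))$.
\end{theorem}

\begin{remark}
The source in Theorem~\ref{thm:lap} is smooth, but its mixed Hessian has rank one. So smoothness alone does not make two rounds optimal. For this single source and each $k$, we have $C_k(W)<C_{k+1}(W)$ once $R$ is large enough.
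\end{remark}

\section{Reduction to a Single Sample}\label{sec:red}

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item[(a)] Let $\Pi$ be a $k$-message protocol with $\IC(\Pi)\le R$. Suppose that each message consists of a finite-valued part and possibly a real vector that is not used in generating later messages. Then $\Delta_k(W)\le I(X;Y|\Pi)$.
\item[(b)] For every $\gamma>0$ there is a protocol with finitely many messages, at most $k$, such that $\IC(\Pi)\le R+\gamma$ and $I(X;Y|\Pi)\le\Delta_k(W)+\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First quantize the real vectors. Next approximate the finitely many message probabilities uniformly by simple functions of the sender's variable. Finally quantize $X$ and $Y$ by finite partitions that refine the level sets of these functions. If each step is fine enough, $I(\Pi;X)$, $I(\Pi;Y)$ and $I(\Pi;X,Y)$ change arbitrarily little. The same then holds for $\IC(\Pi)=2I(\Pi;X,Y)-I(\Pi;X)-I(\Pi;Y)$.

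The variables $X_1$ and $Y_2$ are independent and nonatomic, so they can serve as private randomness. Apply Theorem~\ref{thm:finite} to a fraction, slightly less than one, of the other samples. Send its messages with channel codes of rate close to $R$. In the channel uses left over, $A$ sends fresh random bits as part of the first round. This achieves every rate below $I(\Pi;X,Y)+R-\IC(\Pi)$, and \eqref{eq:ext} gives the claim.

(b) Take a scheme for an achievable rate $H$, with channel outputs $Z^n$. By Fano's inequality we may assume $H(K|L),H(L|K)\le n\gamma$ and $I(K;L)\ge n(H-2\gamma)$. Suppose that $A$ sends last. Otherwise exchange the roles of the terminals and use $L$ in place of $K$.

Let $V_A$ and $V_B$ be the views of the terminals, each consisting of a source block and the outputs received. A channel use increases $I(V_A;V_B)$ by at most $I(T_i;Z_i)\le R$. Hence, with $M=(Z^n,K)$,
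\[
n\big(R+I(X;Y)\big)\ge I(K;V_B)+I(V_A;V_B|K)\ge n(H-2\gamma)+I(X^n;Y^n|M).
\]
Grouped by rounds, $M$ is a protocol for $(X^n,Y^n)$ with at most $k$ messages. Each $Z_i$ adds at most $R$ to its cost, and $K$ adds at most $H(K|L)$. So its cost is at most $n(R+\gamma)$.

We now use the single-letterization of Kaspi \cite{Kaspi}. Put $O_i=(X^{i-1},Y_{i+1}^n)$ and let $\tau$ be an independent uniform index. Let $\Pi=(\tau,O_\tau,M)$, with $(\tau,O_\tau)$ included in the first message. The two source blocks are independent given $(O_i,X_i)$, and also given $(O_i,Y_i)$. Messages preserve this conditional independence, so $\Pi$ is a protocol for $(X_\tau,Y_\tau)$. The chain rule and the independence of the samples give
\[
\sum_iI(M;X_i|Y_i,O_i)\le I(M;X^n|Y^n),\qquad \sum_iI(M;Y_i|X_i,O_i)\le I(M;Y^n|X^n),
\]
and $\sum_iI(X_i;Y_i|M,O_i)\le I(X^n;Y^n|M)$. Divide by $n$, take $H$ close to $C_k(W)$ and rescale $\gamma$.
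\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Given $X=x$, the score is an injective function of $Y$ with Jacobian matrix $c_{xy}$. Therefore $\sJ(x)\succ0$ and
\begin{equation}\label{eq:G2}
\Gamma=\tfrac12\E\log\det\big(2\pi e\,\sJ(X)\big)-h(Y|X)-\E\log|\det c_{xy}|<\infty .
\end{equation}
The score is bounded, so it is not Gaussian, and $\Gamma>0$. Put $\varrho_1=\varrho\,e^{\Gamma/d}$. By \eqref{eq:rho} and \eqref{eq:G2},
\begin{equation}\label{eq:rho1}
\tfrac d2\log(2\pi e\varrho_1^2)=h(X|Y)+\tfrac12\E\log\det\sJ(X).
\end{equation}

\subsection{Proof of the Lower Bounds on the Capacity}

Cut $\cX$ and $\cY$ into convex cells by a grid of mesh $\epsilon$. Write $[X]$ and $[Y]$ for the cells containing $X$ and $Y$. Let $G,G'$ be independent standard Gaussian vectors. We let $\sigma\to0$ with $\epsilon$ fixed.

\textbf{Two rounds:} Terminal $A$ sends $[X]$ and $X+\sigma G$. Terminal $B$ sends $[Y]$ and $\sH Y+\sigma G'$, where $\sH$ is the value of $c_{xy}$ at a fixed point of $[X]\times[Y]$.

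The entropy of a bounded, compactly supported density is continuous under the addition of vanishing Gaussian noise. Hence
\begin{align*}
I(\Pi;X|Y)&=h(X|Y)-\tfrac d2\log(2\pi e\sigma^2)+o(1),\\
I(\Pi;Y|X)&=h(Y|X)+\E\log|\det\sH|-\tfrac d2\log(2\pi e\sigma^2)+o(1).
\end{align*}
So $\IC(\Pi)=d\log(\varrho/\sigma^2)+O(\epsilon)+o(1)$.

In the coordinates $(x,\tilde y)=(x,\sH y)$ we have $c_{x\tilde y}=\Id+O(\epsilon)$. Every posterior $q$ satisfies the hypothesis of Theorem~\ref{thm:lc} with $\alpha=\sigma^{-2}-C$, and so do its conditional densities. With $\bar x=\E_qX$, the two parts of that theorem give
\[
I(q)\le\E_qD\big(q(\cdot|X)\,\|\,q(\cdot|\bar x)\big)\le\frac{1+O(\epsilon)}{2\alpha}\,\E_q|X-\bar x|^2\le(1+O(\epsilon))\frac d{2\alpha^2}.
\]
Take $\sigma^2=\varrho\,e^{-(R-C\epsilon)/d}$, so that $\IC(\Pi)\le R$ for large $R$. Lemma~\ref{lem:red}(a) and $\epsilon\to0$ give ``$\le$'' in \eqref{eq:two}.

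\textbf{One round:} Terminal $A$ sends $[X]$ and $\sJ_0^{1/2}X+\sigma G$, where $\sJ_0$ is the value of $\sJ$ at a fixed point of $[X]$. By \eqref{eq:rho1}, $\IC(\Pi)=d\log(\varrho_1/\sigma)+O(\epsilon)+o(1)$. Write $P_x=p(\cdot|x)$. Taylor's formula and Theorem~\ref{thm:lc} give
\[
I(q)\le\E_qD(P_X\|P_{\bar x})\le\frac{1+O(\epsilon)}2\,\E_q\big|\sJ_0^{1/2}(X-\bar x)\big|^2\le(1+O(\epsilon)+o(1))\frac d2\sigma^2 .
\]
Taking $\sigma=\varrho_1e^{-(R-C\epsilon)/d}$ gives ``$\le$'' in \eqref{eq:one}.

\subsection{A Local Entropy Inequality}

For densities $\mu,\nu$, let $\eta(\mu,\nu)$ be the distance in $L^2(\mu\times\nu)$ from $c$ to the additive functions. If we condition $\mu$ on a function of $x$ and $\nu$ on a function of $y$, the average of $\eta^2$ does not increase. For $\lambda>0$ put
\[
\ell=\ell(\lambda)=\log(2\pi e/\lambda)-\tfrac12 .
\]
The Gaussian entropy bound and $\log t\le t-1$ show that every random vector $Z$ in $\RR^m$ with a density satisfies
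\begin{equation}\label{eq:gauss}
h(Z)\le m\ell-\tfrac m2\log(2\pi e)+\tfrac{\lambda^2}2\Var Z .
\end{equation}
A vector of dimension zero is given entropy zero.

\begin{lemma}\label{lem:local}
For each $m$ there are $\epsilon_m,C_m>0$ with the following property. Let $c$ be any smooth function on a product of two compact boxes in $\RR^m$, with $\|c_{xy}-\Id\|\le\epsilon\le\epsilon_m$. Then, for all densities $\mu,\nu$ on these boxes and all $\lambda>0$,
\[
h(\mu)+h(\nu)\le m\ell+\tfrac{\lambda^2}2\eta(\mu,\nu)^2+C_m\epsilon .
\]
\end{lemma}

\begin{proof}
We may assume that both entropies are finite. By approximation in $L^1$ and in entropy, we may also assume that $\mu$ is continuous and positive.

Reveal the coordinates of $X\sim\mu$ one at a time, as follows. Let $\E_i$ be the expectation given the $i-1$ coordinates already revealed. Under this conditional law, write each remaining coordinate as $X_j=T_j(G^{(j)})$, with $T_j$ increasing and $G^{(j)}$ standard Gaussian. Reveal next a coordinate $j_i$ that maximizes $\E_i[G^{(j)}X_j]$. Call the maximum $s_i$, and put $G_i=G^{(j_i)}$.

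The conditional entropy of this coordinate is $\frac12\log(2\pi e)+\E_i\log T_{j_i}'(G_i)$. Gaussian integration by parts gives $\E_iT_{j_i}'(G_i)=s_i$. By Jensen's inequality and the chain rule,
\begin{equation}\label{eq:hmu}
h(\mu)\le\tfrac m2\log(2\pi e)+\E\sum_i\log s_i .
\end{equation}

At step $i$, let $z$ agree with $X$ in the revealed coordinates, and let its other coordinates be the medians $T_j(0)$. For an unrevealed $j$ and $t>0$, each of the events $\{X_j-z_j>t\}$ and $\{z_j-X_j>t\}$ is a one-sided tail of $G^{(j)}$ of probability at most $1/2$. On such an event, the positive and the negative part of $G_i$ each have integral at most that of $|G^{(j)}|$, by rearrangement. Integrating over $t$ and using the choice of $j_i$ gives
\begin{equation}\label{eq:pivot}
\E_i\big[|G_i|\,|X_j-z_j|\big]\le2\,\E_i\big[|G^{(j)}|\,|X_j-z_j|\big]=2\,\E_i[G^{(j)}X_j]\le2s_i .
\end{equation}

Define $S_i(y)=\E_i[G_i\,c(X,y)]$. Since $\E_iG_i=0$, inequality \eqref{eq:pivot} yields
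\[
\nabla S_i(y)=\E_i\big[G_i\big(c_y(X,y)-c_y(z,y)\big)\big]=\E_i[G_i(X-z)]+O_m(\epsilon s_i).
\]
Let $\mathsf B$ be the matrix with rows $s_i^{-1}\E_i[G_i(X-z)]$. With its columns in the order $j_1,\dots,j_m$, it is triangular, with unit diagonal and entries bounded by $2$. So $|\det\mathsf B|=1$ and $\|\mathsf B^{-1}\|=O_m(1)$.

For each value of $X$, the map $y\mapsto(S_i(y)/s_i)_i$ has derivative $\mathsf B+O_m(\epsilon)$ on a convex set. It is therefore injective, with absolute Jacobian $1+O_m(\epsilon)$. Applying \eqref{eq:gauss} to $(S_i(Y))_i$ with $Y\sim\nu$ gives
\begin{equation}\label{eq:hnu}
h(\nu)+\sum_i\log s_i\le m\ell-\tfrac m2\log(2\pi e)+\tfrac{\lambda^2}2\sum_i\Var_\nu S_i+O_m(\epsilon).
\end{equation}

Let $w$ be $c$ minus its best additive approximation. Then $S_i(y)-\E_i[G_iw(X,y)]$ does not depend on $y$. The $G_i$ are martingale differences of conditional variance one. So Bessel's inequality gives $\sum_i\E(\E_i[G_iw(X,y)])^2\le\E\,w(X,y)^2$ for each $y$. Hence $\E\sum_i\Var_\nu S_i\le\eta^2$. Average \eqref{eq:hnu} over $X$ and add \eqref{eq:hmu}.
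\end{proof}

\subsection{The Global Entropy Inequality}

For densities $\mu$ on $\cX$ and $\nu$ on $\cY$, put
\[
F_\lambda(\mu,\nu)=h(\mu)+h(\nu)+\E_{\mu\times\nu}\log|\det c_{xy}|-d\ell-\tfrac{\lambda^2}2\eta(\mu,\nu)^2 .
\]

\begin{proposition}\label{prop:global}
For a regular source, $F_\lambda(\mu,\nu)\le C_0$ for a constant $C_0>0$ and all $\lambda,\mu,\nu$. Moreover,
\[
\limsup_{\lambda\to\infty}\ \sup_{\mu,\nu}F_\lambda(\mu,\nu)\le0 .
\]
\end{proposition}

Cutting the alphabets into small cells and applying Lemma~\ref{lem:local} loses the entropy of the cell indices. We recover this loss from the part of $\eta^2$ that couples the cell of one variable to the fine position of the other.

\begin{proof}
\emph{Step 1: a crude bound and a limit.} Take finite partitions of $\cX$ and $\cY$. Let $\mu^i,\nu^j$ be the conditional densities on their cells, and let $\E_{ij}$ denote the average over pairs of cells under $\mu\times\nu$. Then
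\begin{equation}\label{eq:part}
F_\lambda(\mu,\nu)=H([X])+H([Y])+\E_{ij}F_\lambda(\mu^i,\nu^j)-\tfrac{\lambda^2}2\Big(\eta(\mu,\nu)^2-\E_{ij}\eta(\mu^i,\nu^j)^2\Big),
\end{equation}
and the last bracket is nonnegative. For a fixed fine grid, Lemma~\ref{lem:local} applies on each pair of cells after a linear change of $y$. This proves $F_\lambda\le C_0$.

Suppose, for a contradiction, that $\lambda_n\to\infty$ and $\liminf F_{\lambda_n}(\mu_n,\nu_n)=F^*>0$. Write $\eta_n=\eta(\mu_n,\nu_n)$. Since $F_{\lambda/2}=F_\lambda-d\log2+\frac38\lambda^2\eta^2$, for large $n$ we have
\begin{equation}\label{eq:bdd}
\lambda_n\eta_n\le C .
\end{equation}
Pass to a subsequence along which $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. The limits may be singular. Let $\cA$ and $\cB$ be their supports.

\emph{Step 2: an estimate near a point of $\cA\times\cB$.} Fix $(x_0,y_0)\in\cA\times\cB$ and put $\sH=c_{xy}(x_0,y_0)$. Factor the covariance matrices
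\[
\Cov_\mu\big(c_y(X,y_0)\big)=PP^{T},\qquad \Cov_\nu\big(c_x(x_0,Y)\big)=QQ^{T},
\]
where $P$ and $Q$ have full column ranks $a$ and $b$. With $P^+,Q^+$ their pseudoinverses, define
\[
\phi(x)=P^+\big(c_y(x,y_0)-\E_\mu c_y(X,y_0)\big),\qquad
\psi(y)=Q^+\big(c_x(x_0,y)-\E_\nu c_x(x_0,Y)\big).
\]
Under $\mu$, the vector $\phi\in\RR^a$ has mean zero and identity covariance. By twist and nondegeneracy, $c_y(\cdot,y_0)$ is bi-Lipschitz on $\cX$. Its centered values on $\cA$ lie in the range of $P$. Hence $\phi$ is bi-Lipschitz on $\cA$. The same statements hold for $\psi$, $\nu$ and $\cB$.

Next define
\[
N_n(y)=\Cov_{\mu_n}\big(\phi(X),c(X,y)\big)\in\RR^a,\qquad
M_n(x)=\Cov_{\nu_n}\big(\psi(Y),c(x,Y)\big)\in\RR^b .
\]
These maps converge with all derivatives to maps $N,M$ with $DN(y_0)=P^T$ and $DM(x_0)=Q^T$. Let $w_n$ be $c$ minus its best additive approximation in $L^2(\mu_n\times\nu_n)$. Up to a constant, $N_n(y)=\E_{\mu_n}[\phi(X)w_n(X,y)]$, and similarly for $M_n$. Bessel's inequality gives
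\begin{equation}\label{eq:varN}
\Var_{\nu_n}N_n\le(1+o(1))\eta_n^2,\qquad \Var_{\mu_n}M_n\le(1+o(1))\eta_n^2 .
\end{equation}

Let $r$ be the rank of the bilinear form $\sH$ on $\ker Q^T\times\ker P^T$. Since $\sH$ is invertible, $r\ge d-a-b$. By the definition of $r$, there are local coordinates
\[
x\mapsto(x^\circ,u,M),\qquad y\mapsto(N,v,y^\circ),\qquad u,v\in\RR^r,
\]
with $c_{uv}=\Id$ at $(x_0,y_0)$. Take any such coordinates, and let $\tilde\sH$ be the mixed Hessian at $(x_0,y_0)$ expressed in them. For large $n$ they remain coordinates on a fixed neighborhood when $M_n,N_n$ replace $M,N$.

Let $\mu',\nu'$ be densities supported within a small distance $\epsilon$ of $x_0,y_0$. We have
\[
h(x^\circ,u,M_n)\le h(x^\circ)+h(M_n)+h(u|x^\circ,M_n),
\]
and likewise for $y$. Bound $h(M_n)$ and $h(N_n)$ by \eqref{eq:gauss}. Bound the sum of the conditional entropies of $u$ and $v$ by Lemma~\ref{lem:local}, applied with the other coordinates fixed. The Jacobians of the two coordinate changes turn $\det c_{xy}$ into $\det\tilde\sH$, up to a factor $1+O(\epsilon)+o(1)$. We obtain
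\begin{align}
F_{\lambda_n}(\mu',\nu')\le{}&(a+b+r-d)\,\ell(\lambda_n)+h_{\mu'}(x^\circ)+h_{\nu'}(y^\circ)-\tfrac{a+b}2\log(2\pi e)\notag\\
&+\tfrac{\lambda_n^2}2\big(\Var_{\mu'}M_n+\Var_{\nu'}N_n\big)+\log|\det\tilde\sH|+O(\epsilon)+o(1).\label{eq:loc}
\end{align}

\emph{Step 3: the geometry of the limit.} Take for $\mu',\nu'$ the laws $\mu_n,\nu_n$ conditioned on fixed small open balls around $x_0,y_0$. The masses of these balls stay bounded below. By \eqref{eq:part} and $F_\lambda\le C_0$, the left side of \eqref{eq:loc} is then bounded below. By \eqref{eq:bdd} and \eqref{eq:varN}, the variance term is bounded. The entropies on the right are bounded above, while $\ell(\lambda_n)\to-\infty$. This forces
\[
r=d-a-b .
\]

The left kernel of $\sH$ on $\ker Q^T\times\ker P^T$ therefore has dimension $a$. This kernel is the intersection of $\ker Q^T$ with the $a$-dimensional range of $\sH^{-T}P$. Hence $Q^T\sH^{-T}P=0$.

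We can now make a specific choice of coordinates. Take $x^\circ=\phi$, and let $u$ be the orthogonal projection onto the orthogonal complement of the ranges of $\sH^{-T}P$ and $Q$. Since $D\phi(x_0)\,\sH^{-T}P=\Id$, the triple $(\phi,u,M)$ is a coordinate system. At $x_0$, its coordinate vectors $\partial/\partial\phi$ are the columns of $\sH^{-T}P$. Choose $y^\circ=\psi$ and $v$ symmetrically, so that the vectors $\partial/\partial\psi$ are the columns of $\sH^{-1}Q$.

We have $(\sH^{-T}P)^T\sH=DN(y_0)$ and $\sH(\sH^{-1}Q)=DM(x_0)^T$. So, with rows $(\phi,u,M)$ and columns $(N,v,\psi)$,
\[
\tilde\sH=\begin{pmatrix}\Id&0&0\\ *&c_{uv}&0\\ *&*&\Id\end{pmatrix}.
\]
In particular $c_{uv}$ is invertible. After a linear change of $v$ we have $c_{uv}=\Id$ and $\det\tilde\sH=1$. Thus \eqref{eq:loc} becomes
\begin{align}
F_{\lambda_n}(\mu',\nu')\le{}&\big[h_{\mu'}(\phi)-\tfrac a2\log(2\pi e)\big]+\big[h_{\nu'}(\psi)-\tfrac b2\log(2\pi e)\big]\notag\\
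&+\tfrac{\lambda_n^2}2\big(\Var_{\mu'}M_n+\Var_{\nu'}N_n\big)+O(\epsilon)+o(1).\label{eq:loc2}
\end{align}

We claim that the constant in $O(\epsilon)$, and the allowed range of $\epsilon$, are uniform over $(x_0,y_0)\in\cA\times\cB$. Applied to the same balls as before, \eqref{eq:loc2} shows that $h_{\mu'}(\phi)$ is bounded below as $n\to\infty$. The law of $\phi$ concentrates on arbitrarily small neighborhoods of the compact set $\phi(\cA)$. So, if $a\ge1$, this set has positive Lebesgue measure in $\RR^a$. If $a=0$, then $\cA$ is a point. Since $\phi$ is bi-Lipschitz on $\cA$, in both cases $a$ is the Hausdorff dimension of $\cA$.

Thus $a$ does not depend on $y_0$, and likewise $b$ does not depend on $x_0$. The two covariance matrices in Step 2 are continuous and of constant rank on compact sets. Hence $P,P^+,Q,Q^+$ are uniformly bounded. So are the derivatives of our coordinate maps and of their inverses, which proves the claim.

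\emph{Step 4: summation.} Take grids whose cells have diameter at most $\epsilon$ and whose hyperplanes are null for $\mu$ and $\nu$, respectively. Condition $\mu_n$ and $\nu_n$ on the cells of positive limiting mass. By \eqref{eq:part} and $F_\lambda\le C_0$, this preserves $\liminf F_{\lambda_n}\ge F^*$. It also preserves \eqref{eq:bdd} and the weak limits.

Choose points $x_i\in\cA$ and $y_j\in\cB$ in the remaining cells, and apply \eqref{eq:loc2} at each $(x_i,y_j)$. The maps $\phi=\phi^j$ and $N_n=N_n^j$ depend only on $j$. The maps $\psi=\psi^i$ and $M_n=M_n^i$ depend only on $i$.

Consider first the entropy terms. The map $\phi^j$ is injective on $\cA$, and $\mu_n\to\mu$. So the cell $[X]$ can be estimated from $\phi^j(X)$ with vanishing error probability, by taking the point of $\cA$ whose image is nearest. By Fano's inequality and the Gaussian entropy bound, under $\mu_n$,
\begin{equation}\label{eq:ent}
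H([X])+h\big(\phi^j(X)\,\big|\,[X]\big)=h\big(\phi^j(X)\big)+H\big([X]\,\big|\,\phi^j(X)\big)\le\tfrac a2\log(2\pi e)+o(1).
\end{equation}
The same holds for $[Y]$, $\psi^i$ and $b$.

For the variance terms, split each of $L^2(\mu_n)$ and $L^2(\nu_n)$ into the functions of the cell (index $0$) and their orthogonal complement (index $1$). This gives an orthogonal decomposition $w_n=w_{00}+w_{01}+w_{10}+w_{11}$, with $\|w_{11}\|^2=\E_{ij}\eta(\mu_n^i,\nu_n^j)^2$. For $y$ in cell $j$,
\[
N_n^j(y)-\E_{\nu_n^j}N_n^j=\E_{\mu_n}\big[\phi^j(X)w_{01}(X,y)\big]+\E_{\mu_n}\big[\phi^j(X)w_{11}(X,y)\big].
\]
The first vector has norm at most $(1+o(1))\|w_{01}(\cdot,y)\|$, by Bessel's inequality. The second has norm at most $C\epsilon\|w_{11}(\cdot,y)\|$, because $\phi^j$ is within $C\epsilon$ of a function of the cell. The same argument applies to $M_n^i$. Therefore
\begin{equation}\label{eq:var}
\E_{ij}\big(\Var_{\mu_n^i}M_n^i+\Var_{\nu_n^j}N_n^j\big)\le\|w_{01}\|^2+\|w_{10}\|^2+(O(\epsilon)+o(1))\eta_n^2 .
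\end{equation}

The last bracket in \eqref{eq:part} is at least $\|w_{01}\|^2+\|w_{10}\|^2$. Insert \eqref{eq:loc2} into \eqref{eq:part}, and use \eqref{eq:ent}, \eqref{eq:var} and \eqref{eq:bdd}. The entropy terms and the variance terms cancel, leaving $F^*\le O(\epsilon)$. Letting $\epsilon\to0$ gives the contradiction.
\end{proof}

\subsection{Proof of the Upper Bound on the Interactive Capacity}

We claim that, uniformly over all tilts $q$, as $\lambda\to\infty$,
\begin{equation}\label{eq:tilt}
h(q)+\E_q\log|\det c_{xy}|\le d\ell+\lambda^2I(q)+o(1).
\end{equation}
The left side is bounded above by a constant, so we may assume $I(q)\le1/\lambda$. Let $\mu,\nu,\xi$ be as in \eqref{eq:xi}. We have $h(q)\le h(\mu)+h(\nu)$. By Pinsker's inequality, we may replace $\E_q$ by $\E_{\mu\times\nu}$.

Fix a small $\epsilon$. Let $\cX'$ be the union of the cells of an $\epsilon$-grid that have $\mu$-mass at least $\epsilon^{d+1}$, and define $\cY'$ likewise. Both sets have mass $1-O(\epsilon)$. Since $\xi$ is uniformly Lipschitz and $\E_{\mu\times\nu}\xi^2\le C/\lambda$, we have $|\xi|\le C\epsilon$ on $\cX'\times\cY'$ for large $\lambda$. So $\xi^2/2\le(1+C\epsilon)\Theta(\xi)$ there, while $\xi^2/2\le C\Theta(\xi)$ everywhere.

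The sets $\cX',\cY'$ and their complements give four rectangles. On each, $\eta^2$ is at most the conditional mean of $\xi^2$. On $\cX'\times\cY'$, apply the sharp bound of Proposition~\ref{prop:global} with parameter $\lambda/\sqrt{1+C\epsilon}$. On the other three rectangles, apply the bound $C_0$ with parameter $\lambda/\sqrt C$. Averaging gives \eqref{eq:tilt} with error $O(\epsilon\log(1/\epsilon))+o(1)$. Since $\epsilon$ is arbitrary, the claim follows.

Now average \eqref{eq:tilt} over the posteriors of any protocol $\Pi$. By \eqref{eq:ext}, the mean of $h(q)$ is at least $h(X,Y)-I(X;Y)-\IC(\Pi)$. So
\[
d\log(2\pi e\varrho)-\IC(\Pi)\le d\log(2\pi e/\lambda)-\tfrac d2+\lambda^2I(X;Y|\Pi)+o(1).
\]
Take $\lambda=e^{R/d}/\varrho$ and apply Lemma~\ref{lem:red}(b) with $\gamma\to0$. We get $\lambda^2\Delta_\infty(W)\ge d/2-o(1)$. Since $\Delta_\infty\le\Delta_k\le\Delta_2$ for $k\geq 2$, this proves \eqref{eq:two}.

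\subsection{Proof of the Upper Bound on the One-Way Capacity}

Let $\nu$ be any mixture of the densities $P_x$, and put $\chi(x)=D(P_x\|\nu)$. All these densities are uniformly bounded above and below. Hence
\[
\nabla^2\chi(x)=\sJ(x)+\int\nabla_x^2p(y|x)\log\frac{p(y|x)}{\nu(y)}\,dy=\sJ(x)+O(\|P_x-\nu\|_1).
\]
By twist, $x\mapsto P_x$ is injective. By compactness and Pinsker's inequality, the set $\{\chi\le t^{-1/2}\}$ has diameter $o(1)$ as $t\to\infty$, uniformly in $\nu$.

If this set is nonempty, it contains a minimizer $x^*$ of $\chi$, and $\nabla^2\chi=\sJ(x^*)+o(1)$ on its convex hull. There we have $\chi(x)\ge(\frac12-o(1))(x-x^*)^T\sJ(x^*)(x-x^*)$. Outside the set, $e^{-t\chi}\le e^{-\sqrt t}$. It follows that
\[
\int_{\cX}\sqrt{\det\sJ}\;e^{-t\chi}\,dx\le(1+o(1))(2\pi/t)^{d/2}.
\]

A posterior $q$ of a one-message protocol satisfies $I(q)=\E_q\chi(X)$, with $\nu$ its $Y$-marginal. Gibbs' inequality, averaged over the message, therefore gives
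\[
h(X|\Pi)+\tfrac12\E\log\det\sJ(X)\le t\,I(X;Y|\Pi)+\tfrac d2\log(2\pi/t)+o(1).
\]
Also $h(X|\Pi)\ge h(X|Y)-\IC(\Pi)$. Take $t=e^{2R/d}/\varrho_1^2$. Then \eqref{eq:rho1} and Lemma~\ref{lem:red}(b) give $t\Delta_1(W)\ge d/2-o(1)$. This proves \eqref{eq:one} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:scalar}}\label{sec:scalar}

For a tilt $q$, define $\varrho(q)$ by \eqref{eq:rho}, with the same function $c_{xy}$. For a protocol of finite cost, the information density between $\Pi$ and $(X,Y)$ is integrable. So, for almost every posterior $q$, both $\log q$ and $\log c_{xy}$ are $q$-integrable and $I(q)<\infty$. By \eqref{eq:ext},
\begin{equation}\label{eq:cons}
\E\log\varrho(q)=\log\varrho-\IC(\Pi),
\end{equation}
where the mean is over the posteriors.

\subsection{Proof of the Lower Bound for the Gaussian Mixtures}

Terminal $A$ sends the index $i$ with probability $a_ie^{s_iX}/f(X)$. Terminal $B$ sends the index $j$ with probability $b_je^{t_jY}/g(Y)$, together with $Y+\sigma G$ for an independent standard Gaussian $G$. For $\sigma=\infty$ the last part is omitted.

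Every posterior is Gaussian, with the same correlation $\rho_\sigma$. As $\sigma$ varies, $\rho_\sigma$ takes every value in $(0,\rho]$. By \eqref{eq:cons}, $\IC(\Pi)=\log(\varrho/\rho_\sigma)$, and $I(X;Y|\Pi)=-\frac12\log(1-\rho_\sigma^2)$. Choose $\rho_\sigma=\varrho e^{-R}$ and apply Lemma~\ref{lem:red}(a).

\subsection{Proof of the Upper Bound}

We show that every tilt with the above integrability properties satisfies
\begin{equation}\label{eq:epi}
e^{2I(q)}\ge1+(2\pi e)^{-2}\exp\big\{2h(q)+2\E_q\log c_{xy}\big\}.
\end{equation}
This is equivalent to $\varrho(q)^2\le1-e^{-2I(q)}$. The function $t\mapsto\log(1-e^{-2t})$ is concave, so \eqref{eq:cons} then gives
\[
\varrho^2e^{-2\IC(\Pi)}\le1-e^{-2I(X;Y|\Pi)}.
\]
Together with Lemma~\ref{lem:red}(b), this proves \eqref{eq:all}.

For additive log-concave noise, \eqref{eq:epi} follows from the entropy power inequality and the reverse logarithmic Sobolev inequality of \cite{AKSW}. Tilting destroys the additive structure, so we need a direct proof.

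\emph{Reduction.} Condition $q$ on rectangles that increase to full mass, lie in compact subsets of the domain, and on which $f$ and $g$ are bounded. The right side of \eqref{eq:epi} converges, by dominated convergence. By \eqref{eq:ext}, the conditioned mutual information is at most $I(q)$ divided by the mass of the rectangle. Next approximate $f$ and $g$, boundedly and almost everywhere, by smooth positive functions. Both sides converge, by bounded convergence. So we may assume that $(X,Y)\sim q$, with $q$ smooth and positive on a compact rectangle.

\emph{Transport.} Let $F(y|x)$ be the conditional distribution function, and put $V=-\partial_xF$. For fixed $x$, regard $V$ as a function of $t=F(y|x)\in[0,1]$. Then
\[
V(0)=V(1)=0,\qquad -V''(t)=c_{xy}(x,y)/q(y|x)>0 .
\]
In particular $V$ is comparable to $t(1-t)$.

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Let $F_X,F_Y$ be the distribution functions of the marginals $\mu,\nu$. Put
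\[
G_1=\Phi^{-1}(F_X(X)),\qquad G_2=\Phi^{-1}(F(Y|X)),\qquad G_3=\Phi^{-1}(F_Y(Y)).
\]
All three are standard Gaussian, $G_1$ and $G_2$ are independent, and $G_3=T(G_1,G_2)$ with
\[
\partial_1T=\frac{\nu(Y)}{q(Y|X)}\,\frac{V}{\mu(X)}\,\frac{\varphi(G_1)}{\varphi(G_3)}>0,\qquad
\partial_2T=\frac{\nu(Y)}{q(Y|X)}\,\frac{\varphi(G_2)}{\varphi(G_3)}>0 .
\]
Gaussian integration by parts gives $\E\,\partial_iT=\E[G_iG_3]$. So $(\E\,\partial_1T)^2+(\E\,\partial_2T)^2\le1$, by Bessel's inequality. Since $\E\,\partial_iT\ge\exp\E\log\partial_iT$, we obtain
\begin{equation}\label{eq:epi1}
e^{2I(q)}\ge1+\exp\{2h(X)+2\E\log V\}.
\end{equation}

\emph{A bound on $V$.} The function $\Psi=\varphi\circ\Phi^{-1}$ vanishes at $0$ and $1$. It satisfies $\Psi''=-1/\Psi$ and $\int_0^1\log\Psi=-\frac12\log(2\pi e)$. Let $\mathcal G(t,s)=\min(t,s)-ts$ be the Green function of $-d^2/dt^2$ on $[0,1]$. Then $\Psi(t)=\int\mathcal G(t,s)\Psi(s)^{-1}ds$. So the symmetric kernel $\mathcal G(t,s)/(\Psi(t)\Psi(s))$ is doubly stochastic. It maps $-V''\Psi$ to $V/\Psi$. Jensen's inequality gives
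\[
\int_0^1\log V\ge\int_0^1\log(-V'')-\log(2\pi e).
\]
Averaging over $X$ yields $\E\log V\ge\E\log c_{xy}+h(Y|X)-\log(2\pi e)$. Inserting this into \eqref{eq:epi1} proves \eqref{eq:epi}. \qed

\section{Proof of Theorem \ref{thm:lap}}\label{sec:lap}

In this section, subscripts on $x,y,X,Y$ denote coordinates. Let
\[
v(x,y)=\frac{y_2-x_2}{y_1-x_1}\in[-1,1]
\]
be the slope of the line through $x$ and $y$, and put $V=v(X,Y)$. We show that the least cost of a $k$-message protocol with $I(X;Y|\Pi)\le e^{-2N}$ is $(1+1/k+o(1))N$ as $N\to\infty$, and that finite-valued protocols attain it. We also show that the cost is at least $(1-o(1))N$, uniformly in the number of messages. The theorem then follows from Lemma~\ref{lem:red}.

\subsection{Proof of the Lower Bound on the Capacity}

Let $\theta$ be small, and let $s$ be $x_1$ rounded down to a multiple of $\theta$. The line through $x$ and $y$ passes through the point $z=(s,u)$, where
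\[
u=x_2-v(x_1-s),\qquad v=(y_2-u)/(y_1-s).
\]
Put $\hat v_0=0$. The first message includes $s$, and the terminals proceed as follows.
\begin{itemize}
\item In message $2j+1$, Terminal $A$ sends $\hat u_{j+1}$, which is $x_2-\hat v_j(x_1-s)$ rounded to a multiple of $\theta^{j+1}$.
\item In message $2j$, Terminal $B$ sends $\hat v_j$, which is $(y_2-\hat u_j)/(y_1-s)$ rounded to a multiple of $\theta^j$.
\end{itemize}
By induction, $|u-\hat u_j|$ and $|v-\hat v_j|$ are $O_k(\theta^j)$. The first message takes $O(\theta^{-2})$ values. Given the past, each later message takes $O_k(\theta^{-1})$ values. So $\IC(\Pi)\le H(\Pi)\le(k+1)\log(1/\theta)+O_k(1)$.

Let $j=\lfloor k/2\rfloor$. Let $\omega$ and $\hat\omega$ be the unit vectors pointing to the right with slopes $v$ and $\hat v_j$. If $k=2j$, then
\[
|x-y|=\langle\hat\omega,y-x\rangle+O_k(\theta^k).
\]
If $k=2j+1$, put $\hat z=(s,\hat u_{j+1})$. Then $\langle\omega,y-\hat z\rangle=|y-\hat z|+O_k(\theta^{2j+2})$ and $\langle\omega-\hat\omega,\hat z-z\rangle=O_k(\theta^{k})$. Also $\langle\omega-\hat\omega,z-x\rangle=O_k(\theta^{k})$, because $z-x$ is a multiple of $\omega$ of length $O(\theta)$. Hence
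\[
|x-y|=|y-\hat z|+\langle\hat\omega,\hat z-x\rangle+O_k(\theta^k).
\]
In both cases, given the transcript, $c$ is within $O_k(\theta^k)$ of an additive function. So $I(X;Y|\Pi)=O_k(\theta^{2k})$. Take $\theta$ to be a small constant multiple of $e^{-N/k}$.

\subsection{Proof of the Upper Bound on the Capacity}

Let $\Pi=(U_1,\dots,U_k)$ satisfy $I(X;Y|\Pi)\le e^{-2N}$. We may assume $\IC(\Pi)\le3N$. Fix $\gamma\in(0,1)$ and define
\begin{align*}
s_j&=-h(V|Y,U^j),&\alpha_j&=-h(X_1|V,Y,U^j),\\
t_j&=-h(V|X,U^j),&\beta_j&=-h(Y_1|V,X,U^j).
\end{align*}
These are nondecreasing in $j$, with $s_j,t_j\ge-\log2$ and $\alpha_j,\beta_j\ge0$. Given $Y$, the pair $(V,X_1)$ is a coordinate system for $X$ with Jacobian bounded above and below, and symmetrically. Hence the four quantities are finite at $j=0$, and
\begin{equation}\label{eq:four}
\IC(\Pi)=s_k+t_k+\alpha_k+\beta_k+O(1).
\end{equation}

\emph{Step 1: $s_k+t_k\ge(1-o(1))N$, uniformly in $k$.} With probability at least $1-1/N$, the posterior satisfies $I(q)\le Ne^{-2N}$. Fix such a $q$, with $\mu,\nu,\xi$ as in \eqref{eq:xi}.

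Let $g_1(x,y)$ be the density of $v(x,Y)$, with $Y\sim\nu$, evaluated at $v(x,y)$. Let $g_2(x,y)$ be the density of $v(X,y)$, with $X\sim\mu$, evaluated at the same point. Put $\bar g_i=\max(1,g_i)$. Call a pair $(x,y)$ \emph{light} if $\bar g_1\bar g_2\le e^{(1-\gamma)N}$. We show that the probability $\zeta$ of a light pair under $\mu\times\nu$ is $o(1)$.

Draw three points from $\mu$ and three from $\nu$, all independently. By two applications of Jensen's inequality, all nine pairs are light with probability at least $\zeta^9$. Put $\delta=e^{-\gamma N/4}$. The following two properties hold with probability $1-o(1)$.
\begin{enumerate}
\item All nine pairs satisfy $|\xi|\le Ne^{-N}$. This follows from \eqref{eq:xi} and Chebyshev's inequality.
\item For every light pair $(x,y)$ among the nine, and all other sampled points $x'\in\cX$ and $y'\in\cY$,
\[
|v(x,y')-v(x,y)|>\delta/\bar g_1(x,y),\qquad |v(x',y)-v(x,y)|>\delta/\bar g_2(x,y).
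\]
Indeed, given $x$ and $y'$, the probability that $(x,y)$ is light and the first inequality fails is at most $\int_{-2}^2\min(e^N,\delta/|t|)\,dt=O(\delta N)$. The second inequality is symmetric.
\end{enumerate}

The six points are almost surely in general position. Since the graph $K_{3,3}$ is not planar, two of the nine segments cross. Label them $[x,y']$ and $[x',y]$, and call the crossing point $o$. By the triangle inequality,
\[
\Lambda:=|x-y'|+|x'-y|-|x-y|-|x'-y'|\ \ge\ |x-o|+|o-y|-|x-y| .
\]
Let $\vartheta_1,\vartheta_2$ be the angles of the triangle $xoy$ at $x$ and $y$. By the law of sines, the right side equals
\[
2|x-y|\,\frac{\sin(\vartheta_1/2)\sin(\vartheta_2/2)}{\cos((\vartheta_1+\vartheta_2)/2)} .
\]
Here $|x-y|\ge1$, and each angle is at least half the corresponding difference of slopes. So, if $(x,y)$ is light, property 2 gives
\[
\Lambda\ge C^{-1}\delta^2e^{-(1-\gamma)N}=C^{-1}e^{-N+\gamma N/2}.
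\]
But $\Lambda$ is a signed sum of four values of $\xi$, so property 1 gives $\Lambda\le4Ne^{-N}$. These bounds are incompatible for large $N$. Hence $\zeta^9=o(1)$.

Since $q/(\mu\nu)$ is bounded above and below, light pairs also have $q$-probability $o(1)$. For the same reason, the conditional densities of $V$ under any posterior are within constant factors of $g_1$ and $g_2$. The negative parts of $\log g_1$ and $\log g_2$ have bounded means. Therefore
\[
s_k+t_k\ge\E\log(\bar g_1\bar g_2)-C\ge(1-\gamma-o(1))N .
\]
As $\gamma$ is arbitrary, Step 1 follows. With \eqref{eq:four}, it gives $\IC(\Pi)\ge(1-o(1))N$ for any number of messages.

\emph{Step 2: the progress in one round.} Fix $j$. Let $Y'$ be a conditionally independent copy of $Y$ given $(X,U^j)$, and put $V'=v(X,Y')$. Given $(Y,Y',V)$, the point $X$ moves on a line. Almost surely, the map $X_1\mapsto V'$ is injective, with derivative $(V'-V)/(Y_1'-X_1)$. Thus
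\[
-s_j=h(V'|Y',U^j)\ge h(V'|Y',Y,V,U^j)\ge h(X_1|Y',Y,V,U^j)+\E\log|V'-V|-\log3 .
\]
We have $I(X,Y;Y'|U^j)=I(X;Y|U^j)\le I(X;Y)$. So the first term on the right is at least $-\alpha_j-I(X;Y)$. For the second term, apply Gibbs' inequality with the density proportional to $|\cdot-V|^{-1/(1+\gamma)}$ on $[-1,1]$:
\[
-t_j=h(V'|X,Y,U^j)\le\frac1{1+\gamma}\,\E\log|V'-V|+C_\gamma .
\]
Combining these bounds, and arguing symmetrically for $t_j$, we get
\begin{equation}\label{eq:step}
s_j\le(1+\gamma)t_j+\alpha_k+C_\gamma,\qquad t_j\le(1+\gamma)s_j+\beta_k+C_\gamma .
\end{equation}

A message from $A$ leaves $t_j$ unchanged, and a message from $B$ leaves $s_j$ unchanged. Put $m_j=s_j$ for odd $j$ and $m_j=t_j$ for even $j$. By \eqref{eq:four}, all $m_j$ are at most $3N+O(1)$. So \eqref{eq:step} bounds $m_j-m_{j-1}$ by $\alpha_k$ for odd $j$ and by $\beta_k$ for even $j$, up to $3\gamma N+C_\gamma$. Summing,
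\[
s_k+t_k=m_k+m_{k-1}\le k(\alpha_k+\beta_k)+6k\gamma N+O_{k,\gamma}(1).
\]
Together with \eqref{eq:four} and Step 1, this gives $\IC(\Pi)\ge(1+1/k-6\gamma-o(1))N$. Letting $\gamma\to0$ completes the proof. \qed

\section{Conclusions}\label{sec:conc}

For regular sources in any dimension, we determined the high-rate deficit of the CR capacity, including its constant, for every number of rounds. Asymptotically, the whole gain from interaction comes from the second round, and it equals the non-Gaussianity of the score. We also gave a converse at all rates for scalar sources with $c_{xy}>0$, and a smooth degenerate source for which each round improves the exponent.

The sharp asymptotics were proved for compact alphabets, under twist and nondegeneracy. It remains open to find tail conditions that extend them to unbounded alphabets, and to determine the constant when the twist condition fails.

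\begin{thebibliography}{99}
\bibitem{AD} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. II. CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, 1998.
\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{Gauss} W.~Labidi, R.~Ezzine, C.~Deppe, and H.~Boche, ``Common randomness generation from Gaussian sources,'' arXiv:2201.11078, 2022.
\bibitem{WO} S.~Watanabe and Y.~Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' \emph{IEICE Trans. Fundamentals}, vol.~E93-A, 2010.
\bibitem{Count} W.~Labidi, R.~Ezzine, C.~Deppe, M.~Wiese, and H.~Boche, ``Common randomness generation from sources with countable alphabet,'' arXiv:2210.04556, 2022.
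\bibitem{Polish} W.~Labidi, R.~Ezzine, M.~Wiese, C.~Deppe, and H.~Boche, ``Common randomness generation from sources with infinite Polish alphabet,'' arXiv:2405.01948, 2024.
\bibitem{LCV} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Secret key generation with limited interaction,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1601.00899.
\bibitem{STW} M.~Sudan, H.~Tyagi, and S.~Watanabe, ``Communication for generating correlation: A unifying survey,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020, arXiv:1904.09563.
\bibitem{Tyagi} H.~Tyagi, ``Common information and secret key capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013, arXiv:1304.2444.
\bibitem{GS} N.~Golowich and M.~Sudan, ``Round complexity of common randomness generation: The amortized setting,'' arXiv:1909.00323, 2019.
\bibitem{MI} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' arXiv:0908.3512, 2009.
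\bibitem{BGPW} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in \emph{Proc. STOC}, 2013.
\bibitem{Zador} P.~L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{LZ94} T.~Linder and R.~Zamir, ``On the asymptotic tightness of the Shannon lower bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
\bibitem{Knothe} H.~Knothe, ``Contributions to the theory of convex bodies,'' \emph{Michigan Math. J.}, vol.~4, 1957.
\bibitem{Rioul} O.~Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{LZ99} T.~Linder and R.~Zamir, ``High-resolution source coding for non-difference distortion measures: The rate-distortion function,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{Abelson} H.~Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol.~27, 1980.
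\bibitem{MTW} X.-N. Ma, N.~S. Trudinger, and X.-J. Wang, ``Regularity of potential functions of the optimal transportation problem,'' \emph{Arch. Ration. Mech. Anal.}, vol.~177, 2005.
\bibitem{KM} Y.-H. Kim and R.~J. McCann, ``Continuity, curvature, and the general covariance of optimal transportation,'' \emph{J. Eur. Math. Soc.}, vol.~12, 2010.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
\bibitem{BobL} S.~G. Bobkov and M.~Ledoux, ``From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities,'' \emph{Geom. Funct. Anal.}, vol.~10, 2000.
\bibitem{AKSW} S.~Artstein-Avidan, B.~Klartag, C.~Sch\"utt, and E.~Werner, ``Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~262, 2012.
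\end{thebibliography}
\end{document}
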